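# Wide, Deep MLPs and ResNets Start Close to Exact Class Collapse, but ResNets with Frozen Batch-normalization Do Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Furusho and Ikeda (2019) showed that the skip-connection and batch-normalization (BN) slow the contraction of angles in a random ReLU network. They argued that this helps training to raise the ratio of between-class to within-class distances. We study how far the weights must move to raise this ratio, measured by angles. The training set is fixed and linearly independent, and the width tends to infinity at a fixed large depth $L$.

For the multilayer perceptron (MLP) and the ResNet, we construct a change of weights of total Frobenius norm $O(L^{-1/4}\log^{3/4}L)$ that maps each class exactly to its own single feature vector. Even a constant-factor improvement of the ratio needs norm at least $L^{-8}$. For the ResNet with BN, with the statistics frozen at the values used by Furusho and Ikeda, a constant-factor improvement needs norm $(\log L)^{-\Theta(1)}$ and exact collapse needs norm $\Theta(1)$. Thus the architecture that preserves angles best starts farthest from a large distance ratio.

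**Keywords:** Deep learning, ResNet, Batch-normalization, Neural collapse

## 1. Introduction

The angle between two feature vectors of a wide random network follows a deterministic recurrence (Poole et al., 2016; Yang and Schoenholz, 2017). In a ReLU MLP it decays like $1/L$ (Hayou et al., 2019). Jakub and Nica (2024) study this decay at finite width, and Matzberger and Prochno (2026) study its cost for recovering the input.

Furusho and Ikeda (2019) compared the recurrences of the MLP, the ResNet, and the ResNet with BN. In their calculation BN acts by scaling down the residual branch, an effect also studied by De and Smith (2020). Their Remark 12 suggests that training improves the distance ratio little in a deep MLP, and more when the skip-connection and BN preserve the angles.

The largest possible improvement is the disappearance of all within-class variation, which is part of neural collapse (Papyan et al., 2020). Jacot et al. (2025) prove approximate collapse for a class of networks trained with weight decay. Near initialization, the known results instead say that features hardly change. Allen-Zhu et al. (2019) prove this within a radius that is an inverse polynomial in the depth and the logarithm of the width. Zhang et al. (2022) treat residual branches scaled by $L^{-1/2}$.

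This paper bounds, from both sides, the distance from initialization to a large distance ratio. The main result is that exact collapse lies at a distance tending to zero with depth in the MLP and the ResNet. We know of no earlier result of this kind. We also prove that the frozen-BN network is stable within a radius that is inverse polylogarithmic in its depth. Hence the suggested advantage of angle preservation cannot be strengthened to an advantage in weight displacement.

## 2. Preliminaries

### 2.1. Problem settings

The training set consists of $N\ge3$ linearly independent unit vectors $x(1),\dots,x(N)\in\mathbb R^D$ with labels in $\{-1,+1\}$. Both labels occur, and the Gram matrix does not depend on $D$.

"With high probability" (w.h.p.) and $o(1)$ refer to $D\to\infty$ with $L$ fixed. Positive constants $c,C$ may depend on the training set, but not on $L$ or $D$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

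### 2.2. Neural networks

Let $\phi$ be the ReLU and $h^0=x$. The $D\times D$ matrices $W_l$ and $V_l$ have independent $\mathcal N(0,2/D)$ and $\mathcal N(0,1/D)$ entries, respectively.

- **MLP:** $h^{l+1}=\phi(W_lh^l)$.
- **ResNet:** $h^{l+1}=h^l+V_l\phi(W_lh^l)$.
- **ResNet with frozen BN:** $h^{l+1}=h^l+V_l\phi\big(W_lh^l/\sqrt{l+2}\big)$.

The last model uses the BN mean $0$ and variance $l+2$ from Eqs. 25 and 26 of Furusho and Ikeda (2019). These statistics are not recomputed from a mini-batch or after the weights change.

By homogeneity, after a deterministic rescaling or a rotation of each layer, every block has the form

$$B_l(h)=\sqrt{1-\alpha_l}\,h+\sqrt{\alpha_l}\,V_l\phi(W_lh),\tag{1}$$

with $\alpha_l=1$, $1/2$, and $1/(l+3)$, respectively. For the MLP, $V_l$ is an auxiliary Haar orthogonal matrix that is never changed. We use form (1) throughout. W.h.p. all $\|V_l\|,\|W_l\|\le3$, and $|h^l|=1+o(1)$ at initialization.

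### 2.3. Distance ratio and weight change

The *distance ratio* is the smallest between-class angle of the features $h^L$ divided by their largest within-class angle. It is zero if a feature or the numerator vanishes. The features *collapse* if they are equal within each class and the two classes have a positive angle. The ratio is then infinite, as is the ratio in Eq. 15 of Furusho and Ikeda on the training set.

A weight change $\Delta$ has *cost*

$$|\Delta|^2=\sum_l\big(\|\Delta W_l\|_F^2+\|\Delta V_l\|_F^2\big).$$

Let $r(\rho)$ be the infimum of $|\Delta|$ over the changes that make the ratio at least $\rho$.

### 2.4. Signal propagation

Put

$$\psi(\cos\vartheta)=\frac{\sin\vartheta+(\pi-\vartheta)\cos\vartheta}{\pi},\qquad \kappa_l(t)=(1-\alpha_l)t+\alpha_l\psi(t).$$

Suppose that the inputs of a block are independent of it and that their Gram matrix tends to a correlation matrix $K$. Then the Gram matrices of the hidden vectors $\phi(W_lh)$ and of the outputs tend to the entrywise images $\psi[K]$ and $\kappa_l[K]$ (Cho and Saul, 2009; Furusho and Ikeda, 2019).

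The *gap* $d=1-\cos\vartheta$ therefore follows $g_l(d)=1-\kappa_l(1-d)$. Since $g_l'(d)=1-\alpha_l\vartheta/\pi$, this map is increasing and concave, and $d/2\le g_l(d)\le d$. The increment $g_l(d)^{-1/2}-d^{-1/2}$ has order $\alpha_l$ and equals $\alpha_l(\sqrt2/(3\pi)+O(\sqrt d))$. Consequently, as $L\to\infty$, every limiting angle at initialization satisfies

$$\vartheta_L\sim3\pi/T_L,\qquad T_L=\sum_{l<L}\alpha_l.\tag{2}$$

In particular, the initial distance ratio tends to one.

The power series of $\psi$ has nonnegative coefficients and linear coefficient $1/2$. The Schur product theorem, applied to $K$ and to $K-\mu I$, gives

$$\kappa_l[K]\preceq2\psi[K],\qquad K\succeq\mu I\ \Rightarrow\ \kappa_l[K]\succeq g_l(\mu)I.\tag{3}$$

## 3. Main results

All statements hold for sufficiently large $L$. The proofs are given in the appendices.

### 3.1. Collapse near the initialization

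**Theorem 1** *Consider the MLP or the ResNet, and fix $0<\theta\le1/2$. W.h.p. there is a weight change with*

$$|\Delta|^2\le C\big(\theta+L^{-1/2}\log^{3/2}L\big)$$

*after which the features collapse and the between-class angle is at least $\theta$.*

**Remark 2** With $\theta=L^{-1/2}$, the between-class angle is much larger than at initialization. With $\theta=C/\log L$, it exceeds the initial angles of the frozen-BN network, and the change still tends to zero.

Shrinking the within-class differences slightly in every block gives only a finite ratio. The proof instead steers them into the approximate kernel of one late block. To enter it, they must satisfy a number of linear constraints proportional to $D$. We impose a small fraction of these at a time, and spread each correction over many blocks.

Moving a vector between Lyapunov subspaces by many small perturbations is an idea from dynamical systems (see Bochi and Viana, 2005). The construction here is a quantitative version for large isotropic matrices.

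### 3.2. Lower bounds and the role of BN

**Theorem 3** *For a fixed unit input, the following hold w.h.p. in form (1).*

1. *In the MLP and the ResNet, every change with $|\Delta|\le L^{-8}$ moves $h^L$ by at most $L^{-5}$.*
2. *In the ResNet with frozen BN, every change with $|\Delta|\le(\log L)^{-100}$ moves $h^L$ by at most $(\log L)^{-20}$.*

Part 1 adapts the argument of Allen-Zhu et al. (2019). Part 2 must avoid every polynomial loss in $L$, although the norms of the residual branches sum to order $\sqrt L$.

**Theorem 4** *In the ResNet with frozen BN, the following hold w.h.p.*

1. *If every weight matrix changes by at most $c$ in operator norm, all pairwise angles remain positive.*
2. *Some change with $|\Delta|\le C$ makes the features collapse.*
3. *For each fixed finite $\rho$, $r(\rho)\le C_\rho(\log L)^{-1/2}$.*

The displacements in Theorem 3 are negligible compared with the angles in (2). This gives the following comparison.

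**Corollary 5** *Fix $1<\rho<\infty$. For sufficiently large $L$, the bounds in Table 1 hold w.h.p.*

Table 1: Distance from the initialization.

| Model | Quantity | Lower bound | Upper bound |
|---|---|---|---|
| MLP, ResNet | $r(\rho)$ and $r(\infty)$ | $L^{-8}$ | $CL^{-1/4}\log^{3/4}L$ |
| Frozen BN | $r(\rho)$ | $(\log L)^{-100}$ | $C_\rho(\log L)^{-1/2}$ |
| Frozen BN | $r(\infty)$ | $c$ | $C$ |

**Remark 6** A ball of radius $L^{-1/5}$ around the initial MLP contains a network with infinite ratio. In the same ball around the frozen-BN network, the best ratio tends to one.

## 4. Conclusion

For a fixed linearly independent training set and large width, the MLP and the ResNet lie at distance $L^{-\Theta(1)}$ from exact collapse. Frozen BN preserves the input angles, but it also makes them hard to change.

The exponents in Table 1 are not matched. The results concern the existence of nearby weights. They do not show that gradient descent finds them or that the collapse extends to test data, and they do not cover BN with recomputed statistics.

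## Appendix A. Auxiliary lemmas

Let the columns of $H$ be the distinct inputs of block $l$, and let $H'$ be its output. Put $\Phi=\phi(W_lH)$, with pseudoinverse $\Phi^+$.

**Lemma 7** *If $\Phi$ has full column rank, $H'$ can be replaced by $H'+E$ at cost at most $9\|E\Phi^+\|_F^2/\alpha_l$. In the MLP this requires $l\le L-2$, and the replacement takes place at the input of the next block.*

**Proof** In a residual block, add $E\Phi^+/\sqrt{\alpha_l}$ to $V_l$. In the MLP, replace $W_{l+1}$ by $W_{l+1}(I+E\Phi^+V_l^T)$. ∎

If $v_1,\dots,v_N$ is a basis for which the normalized vectors $\Phi v_i$ have Gram matrix $\succeq cI$, then

$$\|E\Phi^+\|_F^2\le C\sum_i|Ev_i|^2/|\Phi v_i|^2.\tag{4}$$

**Lemma 8** *In the setting of Section 2.4, let the limiting output Gram matrix be $K\succ0$. It can be changed to $K'\succ0$ at cost at most $C\|\Theta\|_F^2/\alpha_l+o(1)$, where $\Theta=K^{-1/2}(K'-K)K^{-1/2}$.*

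**Proof** Replace $H'$ by $H'K^{-1/2}(I+\Theta)^{1/2}K^{1/2}$. Apply Lemma 7, (3), and $\|(I+\Theta)^{1/2}-I\|_F\le\|\Theta\|_F$. ∎

The *gates* of $h$ are the diagonal entries of $\Gamma=\operatorname{diag}(1[Wh>0])$.

**Lemma 9** *Fix $\epsilon>0$, and let $h$ be independent of $W$ with $|h|\ge1/2$. W.h.p. every $h'$ within distance $\epsilon$ of $h$ differs from it in at most $C\epsilon^{2/3}D$ gates.*

**Proof** At most $C\epsilon^{2/3}D$ coordinates of $Wh$ have magnitude below $\epsilon^{2/3}/\sqrt D$. Every other changed gate contributes at least $\epsilon^{4/3}/D$ to $|W(h'-h)|^2\le9\epsilon^2$. ∎

The *gate error* $\phi(Wh'')-\phi(Wh')-\Gamma W(h''-h')$ vanishes where the gates of both $h'$ and $h''$ agree with $\Gamma$. Elsewhere it is bounded coordinatewise by $|W(h''-h')|$.

## Appendix B. Proof of Theorem 1

Number the examples so that $x(1)$ and $x(2)$ have different labels. At any layer, put $\delta_2=h(2)-h(1)$. For $i\ge3$, let $\delta_i$ be $h(i)$ minus whichever of $h(1),h(2)$ has the same label. We must make $\delta_3,\dots,\delta_N$ vanish.

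### B.1. Shrinking all differences

Let $\gamma=200\log L/L$. After each of the first $\lfloor L/3\rfloor$ blocks, change $K$ to $(1-\gamma)K+\gamma\mathbf1\mathbf1^T$.

Let $d$ be the largest gap and $\mu\le d$ the eigenvalue bound propagated by (3). Both follow the concave map $(1-\gamma)g_l$, so $d/\mu\le C$ throughout. By Lemma 8, the total cost is at most $CL\gamma^2$. At the end, concavity and (2) give

$$L^{-C}\le d\le L^{-60}.$$

In the last correction, also remove from each $\delta_i$ its component along $h(1)$. These components are $O(d)$, so this costs $O(d^2/\mu)=O(d)$. Call the resulting differences $\xi_2,\dots,\xi_N$. Their limiting Gram matrix $\Sigma$ satisfies $cdI\preceq\Sigma\preceq CdI$.

### B.2. Linearized blocks

Renumber the following blocks from zero. A block's law is invariant under $(V,W)\mapsto(OV,WO^T)$ for orthogonal $O$, and changes of coordinates preserve costs and angles. We may therefore assume the following.

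- The vector $h(1)$ points along a fixed unit vector $e$.
- The family $(\xi_i)$ is uniformly rotated in $e^\perp$, independently of the remaining blocks.
- Each $B_l$ is followed by the reflection $S_l$ that takes the direction of $B_l(e)$ to $e$.

Let $\Gamma_l$ contain the gates of $e$, and write $\Pi_F$ for the orthogonal projection onto $F$. On $e^\perp$, of dimension $n=D-1$, define

$$A_l=\Pi_{e^\perp}S_l\big(\sqrt{1-\alpha}\,I+\sqrt\alpha\,V_l\Gamma_lW_l\big)+tI.$$

Choose a deterministic $t\in(0,1/D)$ for which $A_l$ is almost surely invertible. Only countably many values fail. The $A_l$ are i.i.d., their law is invariant under orthogonal conjugation, and $\|A_l\|\le C$ w.h.p.

Write $\tau$ for the normalized trace, $\langle X,Y\rangle_\tau=\tau(X^TY)$, and $\|X\|_\tau^2=\langle X,X\rangle_\tau$. Then $\|A_l\|_\tau=1+o(1)$.

**Lemma 10** *For each fixed integer $k\ge1$, w.h.p. $A_l$ has at least $ck^{-6}D$ singular values below $4/\sqrt k$.*

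**Proof** For the MLP, use the kernel of $\Gamma_lW_l$, which has dimension $(1/2+o(1))D$.

For the ResNet, put $R=V_l\Gamma_lW_l$. It is distributed as a Haar orthogonal matrix times an independent positive semidefinite matrix. By asymptotic freeness (Collins and Śniady, 2006), its limits in $*$-moments are R-diagonal elements $a$ with $\|a\|_\tau=1$ and $\|a\|\le9$. The powers of such an element are orthonormal, and $\|a^j\|\le(1+j)\|a\|$ (Haagerup and Larsen, 2000). Thus $P=\sum_{j<k}(-R)^j$ satisfies

$$\|P\|_\tau^2=k+o(1),\qquad\|(I+R)P\|_\tau^2=2+o(1),\qquad\tau((P^TP)^2)\le Ck^8.$$

Let $Q$ project onto the right singular vectors of $I+R$ with singular values at most $3/\sqrt k$. The first two identities give $\|QP\|_\tau^2\ge k/2$. Cauchy–Schwarz gives $\|QP\|_\tau^2\le Ck^4\tau(Q)^{1/2}$. Hence $\tau(Q)\ge ck^{-6}$. Intersect the range of $Q$ with $e^\perp$. ∎

For a fixed subspace $F$ of dimension $p$, define

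$$b(A,F)=\|A\Pi_{A^{-1}F}\|_F^2,\qquad b_p=\mathbb E\,b(A,F),\qquad a_p=b_p/p.$$

**Lemma 11** *The sequence $a_p$ is nondecreasing, and $0\le b_p-b_{p-1}\le C$. Moreover, $\operatorname{Var}b(A,F)\le CD$.*

**Proof** Since $A^{-1}F=(A^TF^\perp)^\perp$, for an orthonormal basis $(e_i)$ we have

$$a_p=\mathbb E\operatorname{dist}^2\big(A^Te_1,\operatorname{span}(A^Te_{p+1},\dots,A^Te_n)\big).$$

This proves monotonicity. Adding one dimension to $F$ adds between $0$ and $\|A\|^2$ to $b$.

The matrix $A$ is a function of $O(D)$ independent objects: the rows of $W$ and the columns of $V$, or the Householder factors of $V$ in the Haar case. Resampling one object changes $A$, and hence $A\Pi_{A^{-1}F}$, by a matrix of bounded rank. By interlacing, $b$ changes by at most $C$ times the larger value of $\|A\|^2$. The Efron–Stein inequality completes the proof. ∎

### B.3. Steering into an approximate kernel

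Put $k=\lfloor c\sqrt{L/\log L}\rfloor$ and $\epsilon=1/(4k)$.

**Dimensions.** Start from $p_0=n$. Let $p_{s+1}$ be the smallest $p$ with $b_p\ge(1-\epsilon)b_{p_s}$. Stop at the first $S$ for which $a_{p_S}\le1/k$ or $p_S$ is at most the number in Lemma 10.

Before stopping, $b_{p_s}\ge ck^{-7}D$. Lemma 11 therefore gives $b_{p_{s+1}}/b_{p_s}=1-\epsilon+o(1)$ and

$$\frac{p_{s+1}}{p_s},\ \frac{a_{p_{s+1}}}{a_{p_s}}\in[1-\epsilon,1],\qquad p_{s+1},\ p_s-p_{s+1}\ge ck^{-8}D.\tag{5}$$

In particular, $S\le Ck\log k$. For a small enough constant in $k$, the number $m=Sk$ is less than $L/3$.

**Subspaces.** Choose a $p_S$-dimensional target subspace $F^*$ at layer $m$. If $a_{p_S}\le1/k$, take the preimage under $A_m$ of a fixed subspace. Otherwise take the span of the lowest right singular vectors of $A_m$. In both cases, w.h.p.

$$\|A_m\Pi_{F^*}\|_F^2\le Cp_S/k.\tag{6}$$

Stage $s$ covers the layers $sk\le l\le(s+1)k$. It carries subspaces $G_l\subset F_l$ of dimensions $p_{s+1}$ and $p_s$, which we construct backwards.

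1. At the end of the stage, $G_l$ is the space $F_l$ of the next stage, or $F^*$ for the last stage.
2. Enlarge it uniformly at random to obtain the present stage's $F_l$.
3. Pull both spaces back through the stage by the maps $A_l^{-1}$.

Let $P_l$ project onto $F_l\cap G_l^\perp$.

**Trajectory.** Start from $X_0=I$. Within stage $s$, put $Y_{sk}=X_{sk}$ and

$$Y_{l+1}=A_lY_l,\qquad X_{l+1}=A_lX_l-\tfrac1kP_{l+1}Y_{l+1}.$$

Writing $j=l-sk$, we have $X_l=(1-j/k)Y_l+Z_l$, where

$$Z_{sk}=0,\qquad Z_{l+1}=A_lZ_l+\tfrac1k\Pi_{G_{l+1}}Y_{l+1}.$$

By induction, the columns of $Y_l$ lie in $F_l$ and those of $Z_l$ lie in $G_l$. At the end of a stage $X_l=Z_l$, so the next stage starts in the required space.

**Symmetry.** Condition on blocks $l,\dots,m$ and on $F_l,G_l$. Conjugating all earlier $A_j$ and rotating the earlier random enlargements by an orthogonal map that preserves $F_l$ leaves their law unchanged and conjugates $Y_l$. Thus the conditional law of $Y_l$ is invariant under rotations of $F_l$. Likewise, the joint law of $(Y_l,Z_l)$ is invariant under separate rotations of $G_l$ and $F_l\cap G_l^\perp$.

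All operator norms are bounded independently of $D$, and all these dimensions are proportional to $D$. Normalized traces therefore concentrate around their averages over the rotations. With Lemma 11 and (5), up to errors $o(1)$,

$$\|Y_{l+1}\|_\tau^2=a_{p_s}\|Y_l\|_\tau^2,\qquad\|P_lY_l\|_\tau^2\le\epsilon\|Y_l\|_\tau^2,$$

$$\|A_lZ_l\|_\tau^2=a_{p_{s+1}}\|Z_l\|_\tau^2,\qquad\langle A_lZ_l,A_lY_l\rangle_\tau=a_{p_{s+1}}\langle Z_l,Y_l\rangle_\tau.$$

Induction on $j$ gives, again up to $o(1)$,

$$\|Z_l\|_\tau\le\tfrac jk\|Y_l\|_\tau,\qquad\langle Z_l,Y_l\rangle_\tau\ge\tfrac jk(1-\epsilon)^j\|Y_l\|_\tau^2.$$

Since $(1-\epsilon)^k\ge3/4$, the quotient $\|X_l\|_\tau/\|Y_l\|_\tau$ lies between $3/4-o(1)$ and $1+o(1)$. Since $a_{p_s}>1/k$, these norms stay bounded away from zero as $D\to\infty$. We conclude that w.h.p., for $l<m$,

$$\|X_{l+1}-A_lX_l\|_\tau^2\le k^{-3}\|X_{l+1}\|_\tau^2,\qquad\frac{\|X_l\|_\tau^2}{2k}\le\|X_{l+1}\|_\tau^2\le2.\tag{7}$$

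Also $\|\Pi_{G_l}X_l\|_\tau^2\ge\|X_l\|_\tau^2/2$. Averaging over rotations of $F^*$ and using (6) gives

$$\|A_mX_m\|_\tau^2\le(C/k)\|X_m\|_\tau^2.\tag{8}$$

### B.4. Realizing the trajectory in the ReLU network

We leave $h(1)$ uncorrected and enforce, for $l\le m$,

$$\delta_2=A_{l-1}\cdots A_0\xi_2,\qquad\delta_i=X_l\xi_i\quad(i\ge3).$$

For bounded matrices $M,M'$ independent of $(\xi_i)$,

$$\langle M\xi_i,M'\xi_j\rangle=\Sigma_{ij}\langle M,M'\rangle_\tau+o(1).\tag{9}$$

The inner product of $M\xi_i$ with any bounded vector independent of $(\xi_i)$ is $o(1)$. In particular, both $|\delta_2|$ and $|\Gamma_lW_l\delta_2|$ equal $|\xi_2|+o(1)$.

**Gate errors.** All differences have norm at most $CL^{-30}$. By Lemma 9, at most $CL^{-20}D$ gates vary across the training set.

If $u$ is a uniform unit vector in a $p$-dimensional subspace, the fourth-moment formula and spherical concentration give $\|W_lu\|_{\ell_4}\le CD^{1/4}/\sqrt p$. By the symmetry above, this applies to the directions of the components of $\delta_i$ in $G_l$ and $F_l\cap G_l^\perp$. It also applies in $F^*$ when $l=m$, and in $e^\perp$ when $i=2$. By (5) and Hölder's inequality, the gate error of $\delta_i$ has norm at most

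$$CL^{-5}k^4|\delta_i|\le L^{-2}|\delta_i|.\tag{10}$$

**Size of the hidden differences.** For $l<m$, we claim that

$$\|\Gamma_lW_lX_l\|_\tau\ge c\|X_{l+1}\|_\tau.\tag{11}$$

For the MLP this follows from (7), because $V_l$ is orthogonal.

For the ResNet, write $M=\Gamma_lW_l$, $\Pi=\Pi_{G_l}$, and $\Pi'=\Pi_{G_{l+1}}$. Up to $tI$ and a matrix of bounded rank and norm, $A_l$ is $(I+V_lM)/\sqrt2$. Since $(I-\Pi')A_l\Pi=0$ and the two projections have equal rank,

$$\|(I-\Pi)\Pi'\|_F=\|(I-\Pi')\Pi\|_F\le3\|M\Pi\|_F+o(\sqrt D).$$

Hence $\|M\Pi'\|_F\le10\|M\Pi\|_F+o(\sqrt D)$. The space $G_{l+1}$ is independent of $M$, so $\|M\Pi'\|_F^2=(1+o(1))\dim G_l$. Averaging over rotations of $G_l$ now gives $\|MX_l\|_\tau\ge c\|X_l\|_\tau$, which implies (11).

**Cost.** Apply (4) in the basis corresponding to $h(1),\delta_2,\dots,\delta_N$. By (9), the normalized Gram matrix of the vectors $\Gamma_lW_l\delta_i$ is, up to $o(1)$, the entrywise product of the normalized $\Sigma$ and a correlation matrix. Its least eigenvalue is therefore at least $c$. These vectors are asymptotically orthogonal to $\phi(W_lh(1))$. By (7), (10), and (11), their gate errors are negligible, so the hypothesis of (4) holds.

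Up to the gate error and $o(1)$, the required correction is $(X_{l+1}-A_lX_l)\xi_i$ for $i\ge3$ and zero for $i=2$. Each block $l<m$ thus costs at most $C(k^{-3}+kL^{-4})$. The total is at most $C\log k/k$.

**The collapsing block.** In the ResNet, (8) forces $\|\Gamma_mW_mX_m\|_\tau\ge c\|X_m\|_\tau$. Use Lemma 7 to cancel the within-class output differences of block $m$. By (4), (8), and (10), this costs at most $C/k$.

In the MLP, let $\Gamma'$ select the neurons of block $m$ that are active on at least one example. Add to $W_m$ the minimum-norm map that vanishes on $h(1),\delta_2$ and sends $\delta_i$ to $-\Gamma'W_m\delta_i$ for $i\ge3$. On the selected neurons, the pre-activations are now equal within each class. The other neurons remain inactive. By (8)–(10), the cost is at most $C/k$. Composing with the preceding correction from Lemma 7 changes this by a bounded factor.

The features have now collapsed, with between-class angle at least $L^{-C}$. The cost so far is at most $CL^{-1/2}\log^{3/2}L$.

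### B.5. Enlarging the between-class angle

The remaining blocks are independent of the construction and act on two distinct vectors. In the original numbering, whenever the angle at layer $L-1-j$ is below

$$\vartheta_j^*=\frac{e^{-j/\sqrt L}}{(2\theta)^{-1}+j},$$

raise it to $\vartheta_j^*$. Without corrections the angle stays above $L^{-C}$, so only the values $j\le C\sqrt L\log L$ are affected.

A block multiplies an angle $\vartheta\le1$ by at least $\max(0.6,1-C\vartheta)$. The necessary relative increase is therefore at most

$$C\Big(\frac1{(2\theta)^{-1}+j}+\frac1{\sqrt L}\Big).$$

By homogeneity and Lemma 8, its cost is at most a constant times its square. These costs sum to at most $C(\theta+L^{-1/2}\log L)$. The last block receives an angle of at least $2\theta$ and returns an angle of at least $\theta$. ∎

## Appendix C. Proof of Theorem 3

Let $h_l$ be the original trajectory and $h_l+z_l$ the changed one. While the latter has norm at most $2$, it satisfies

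$$h_{l+1}+z_{l+1}=B_l(h_l+z_l)+u_l,\qquad\sum_l|u_l|\le\Omega:=C|\Delta|\sqrt{T_L}.$$

The inductions below maintain this norm bound. Let $\Gamma_l$ contain the gates of $h_l$, and let $J_{j,l}$ be the Jacobian from layer $j$ to layer $l$ along the original trajectory.

### C.1. The first $\ell$ blocks

For a unit vector $v$ determined before block $l$, sign symmetry gives $\mathbb E|\Gamma_lW_lv|^2=1$. The Gaussian and chi-square moment generating functions give, for $0\le q\le cD$,

$$\mathbb E\big[e^{q(|J_{l,l+1}v|^2-1)};\ \|W_l\|\le3\big]\le e^{C\alpha_lq^2/D}.$$

Use $y^q\le e^{q(y-1)}$, iterate, and take $q=cD/(1+T_l)$. For $v$ determined before block $j$, on the event that the weights have bounded norms, we obtain

$$|J_{j,l}v|\le2|v|\quad\text{except with probability }e^{-cD/(1+T_l)}.\tag{12}$$

Split the coordinates into $C(1+T_l)$ groups and apply (12) to a $1/2$-net in each. This gives

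$$\|J_{j,l}\|\le C\sqrt{1+T_l}.\tag{13}$$

Fix a large $\ell$ and put $\sigma=\ell^{-3}$. Let $|v|_\sigma$ be the norm of the $\sigma D$ largest coordinates of $v$ in magnitude. Nets of all coordinate subspaces of dimension $\sigma D$ have $\exp(CD\sigma\log(1/\sigma))$ points in total. By (12) and the independence of $W_l$, w.h.p. every $\sigma D$-sparse $v$ satisfies, for $j<l\le\ell$,

$$|J_{j+1,l}V_jv|\le C|v|,\qquad|W_lJ_{j+1,l}V_jv|_\sigma\le C\sqrt{\sigma\log(1/\sigma)}\,|v|.$$

Let $f_j$ be the gate error of $z_j$. Then

$$z_l=\sum_{j<l}J_{j+1,l}\big(u_j+\sqrt{\alpha_j}V_jf_j\big).$$

As long as $|z_j|\le\ell^{-5}$, Lemma 9 shows that $f_j$ is $\sigma D$-sparse and $|f_j|\le|W_jz_j|_\sigma$. Thus

$$|f_l|\le C\sqrt\ell\,\Omega+C\sqrt{\sigma\log(1/\sigma)}\sum_{j<l}|f_j|.$$

For large $\ell$, this gives $|f_l|\le C\sqrt\ell\,\Omega$ and $|z_l|\le C\ell^{3/2}\Omega$. By induction,

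$$\Omega\le\ell^{-7}\quad\Rightarrow\quad\max_{l\le\ell}|z_l|\le\ell^{-5}.\tag{14}$$

Taking $\ell=L$ proves part 1.

### C.2. The remaining blocks with frozen BN

Put $\Lambda=\log L$, $\ell=\lceil\Lambda^{14}\rceil$, and $\epsilon=\Lambda^{-20}$. The hypothesis gives $\Omega\le\ell^{-7}$, so (14) applies. Divide the later blocks into at most $3\Lambda^3$ windows, each with $\sum\alpha_l\le\Lambda^{-2}$.

Let $\Psi_{j,l}$ be the unchanged network map from layer $j$ to layer $l$. We claim that w.h.p., in every window $[a,b]$ and for $a\le j\le l\le b$,

$$|\Psi_{j,l}(x)-\Psi_{j,l}(y)|\le2|x-y|+L^{-4}\max(|x|,|y|),\tag{15}$$

$$|\Psi_{a,b}(h_a+z)-h_b-J_{a,b}z|\le2\Lambda^{-4}\epsilon\qquad(|z|\le\epsilon).\tag{16}$$

It suffices to prove these for the unscaled blocks $h+\sqrt{\beta_l}V_l\phi(W_lh)$, where $\beta_l=1/(l+2)$. Within a window, rescaling multiplies the left sides by a factor in $[1-C\Lambda^{-2},1]$.

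If $w_l$ is determined by $W_l$ and the earlier blocks, the partial sums of $V_lw_l$ form a Brownian motion in $\mathbb R^D$ sampled at the times $\sum|w_l|^2/D$. Hence, for a fixed $s$, except with probability $e^{-c\Lambda^{3/2}D}$, all partial sums satisfy

$$\sum|w_l|^2\le s\quad\Rightarrow\quad\Big|\sum V_lw_l\Big|^2\le\Lambda^{3/2}s.\tag{17}$$

This permits a union bound over all pairs in a net of the unit ball with mesh $\nu=L^{-9}$, which has $e^{O(\Lambda D)}$ points.

**Proof of (15).** The difference of two trajectories has increments $V_lw_l$, where $|w_l|$ is at most $3\sqrt{\beta_l}$ times the current difference. Apply (17) with $s=C\Lambda^{-2}|x-y|^2$. For net points $x,y$, the difference never exceeds $2|x-y|$.

We extend this to all points by induction. For intervals of length at most $2^i$, we prove (15) with $22^i\nu$ in place of $L^{-4}$. A single block is $2$-Lipschitz. Composing two intervals gives the bound

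$$4|x-y|+5\cdot22^i\nu\max(|x|,|y|).$$

For $x,y$ in the unit ball, use this bound to pass to their nearest net points. The resulting bound is

$$2(|x-y|+2\nu)+2(4\nu+5\cdot22^i\nu)\le2|x-y|+22^{i+1}\nu.$$

Homogeneity completes the induction. Finally, $22^{\lceil\log_2L\rceil}\le L^5$ for large $L$.

**Proof of (16).** Fix $z$ in a $\nu$-net of the $\epsilon$-ball. Let $\tilde z_l$ be the difference between the trajectories from $h_a+z$ and $h_a$. By (15), $|\tilde z_l|\le3\epsilon$. Its gate error therefore satisfies $|f_l|\le3\epsilon q_l$, where

$$q_l=\big|W_l\tilde z_l/|\tilde z_l|\big|_\sigma,\qquad\sigma=C\epsilon^{2/3}.$$

If $\tilde z_l=0$, use any fixed unit vector. The vectors inside these norms are independent $\mathcal N(0,2I/D)$ vectors. Since $\beta_l\le1/\ell$, Gaussian concentration gives, except with probability $e^{-c\Lambda^2D}$,

$$\Big(\sum\beta_lq_l^2\Big)^{1/2}\le C\sqrt{\sigma\log(1/\sigma)}+\Lambda/\sqrt\ell\le2\Lambda^{-6}.$$

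The remainder $y_l=\tilde z_l-J_{a,l}z$ starts at zero and has increments $\sqrt{\beta_l}V_l(\Gamma_lW_ly_l+f_l)$. Until it first exceeds $\Lambda^{-4}\epsilon$, the sum $\sum|w_l|^2$ in (17) is at most $C\Lambda^{-10}\epsilon^2$. By (17), it never exceeds this level. Equations (13) and (15) extend the bound from the net, proving (16).

**Conclusion.** By (15) and telescoping, the errors $u_l$ within a window move any later point of that window by at most $2\sum|u_l|+CL^{-3}$. Suppose that $|z_a|\le\epsilon$ at all earlier window endpoints. Expand with (16), and apply (13) and (14). The next endpoint satisfies

$$|z_b|\le C\sqrt\Lambda\,\big(\ell^{-5}+\Omega+\Lambda^3L^{-3}+\Lambda^{-1}\epsilon\big)\le\epsilon.$$

Induction proves part 2. ∎

## Appendix D. Proof of Theorem 4

**Part 1.** After the first 255 blocks, all limiting norms and pairwise angles are positive. Changes of operator norm at most $\omega\le1$ move these features by at most $C\omega$. For small enough $\omega$, they therefore remain on distinct rays.

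Every later unscaled block is the identity plus a map with Lipschitz constant at most $16/\sqrt{l+2}<1$. It is therefore injective, as in Behrmann et al. (2019). An injective positively homogeneous map sends distinct rays to distinct rays.

**Part 2.** In the first block, use Lemma 7 to replace each output by that of one representative of its class. By (3), $\|\Phi^+\|\le C$, so the cost is bounded. The later blocks keep the between-class angle positive.

**Part 3.** Let $\Lambda=\log L$. Let $K^*$ be the correlation matrix with within-class gaps $0$ and between-class gaps $\Lambda^{-2}$. After every block $l\ge\sqrt L$, change $K$ to

$$(1-\gamma\alpha_l)K+\gamma\alpha_lK^*,\qquad\gamma=s/\Lambda,$$

where $s$ is a constant. Over these blocks, $\sum\alpha_l=\Lambda/2+O(1)$. At their start, all gaps and the eigenvalue bound from (3) have order $\Lambda^{-2}$.

By monotonicity of $g_l$, the between-class gaps stay above $c\Lambda^{-2}$, with $c$ independent of $s$. The within-class gaps end below $Ce^{-s/2}\Lambda^{-2}$. A large enough $s=s(\rho)$ therefore gives ratio at least $\rho$.

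Throughout, (3) and concavity give $K\succeq ce^{-s}\Lambda^{-2}I$, while $\|K^*-K\|_F\le C\Lambda^{-2}$. By Lemma 8, the total cost is at most $C_\rho\sum_l\gamma^2\alpha_l\le C_\rho/\Lambda$. ∎
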